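# A Dichotomy for Identifying NIN-AND Tree Causal Models from Pairwise and Higher-Order Statements

Claude

*Autonomous unpublished manuscript*

**Abstract.** A non-impeding noisy-AND (NIN-AND) tree specifies the distribution of an effect given $n$ causes by $n$ probabilities and a topology. An expert may know only some pairwise causal interactions, and offer statements about larger groups of causes. We determine when it can be decided efficiently whether such statements identify the topology. Fix any finite vocabulary of statement forms that includes the pairwise ones. If each form is a conjunction of assertions on the type of the closest common gate of a set of causes, identification takes polynomial time, and the candidate topologies can be listed with polynomial delay. Every other such vocabulary can express, with auxiliary causes, every condition on topologies, and its identification problem is coNP-complete. For consistency, the same boundary holds without pairwise statements, except for vocabularies that a single gate always satisfies.

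## 1 Introduction

A conditional probability table (CPT) in a Bayesian network grows exponentially with the number of causes. NIN-AND trees [11] need one probability per cause and, unlike noisy-OR, allow causes to undermine as well as reinforce each other. The price is a tree topology, which must be elicited.

Xiang, Li and Zhu [12] proposed two ways to elicit it: selection from an enumeration, and identification from the interactions of all pairs of causes. Both assume that the expert's knowledge is complete. An expert may instead know some of the pairs, together with facts such as "these two causes reinforce those two" or "$x$ interacts with $y$ as it does with $z$". An elicitation tool must then find a topology that fits, decide whether it is the only one, and otherwise show the alternatives. Which kinds of statement can the tool afford to accept?

We answer this for every finite vocabulary that includes pairwise statements. The three tasks are efficient if all statements reduce to assertions that the closest common gate of a set of causes has a given type (Theorem 1). One statement form of any other kind makes every condition on topologies expressible (Theorem 2). It also makes identification coNP-complete, even when a fitting topology is supplied (Theorem 3). For consistency alone, we classify all finite vocabularies, with or without pairwise statements (Theorem 4).

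## 2 Background

Our terminology follows [11, 12]. A NIN-AND tree, or *tree*, has one root for each cause and is directed towards a *leaf gate*. Each gate has at least two inputs. From input probabilities $p_i$, a *direct* gate produces $\prod p_i$ and models undermining. A *dual* gate produces $1-\prod(1-p_i)$ and models reinforcement. We call these *types* 0 and 1. A cause *feeds* the gates on its path to the leaf.

When only the causes in $S$ are active, the model is the restriction $T[S]$, obtained by deleting the other causes and the gates left with fewer than two inputs. For $|S|\ge2$, the *closest common gate* $\mathrm{ccg}(S)$ is the first gate fed by all of $S$.

The *pattern* of a tree is the function $G$ that maps each pair of causes to the type of its ccg. A tree is *minimal* if no gate outputs to a gate of its own type. Any tree is made minimal by merging such gates. We use two facts about cographs [5].

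- A 0/1 function on pairs is a pattern iff the pairs of value 1 form a graph with no induced four-vertex path.
- Each pattern belongs to exactly one minimal tree with labeled causes.

We therefore identify topologies with patterns.

For trees or patterns $U,V$ on disjoint nonempty sets $A,B$, let $U\oplus_tV$ join them by a gate of type $t$. We call $(A,B)$ a *$t$-split* of the resulting pattern. For $|S|\geq 2$, the restriction $G[S]$ has a $t$-split for exactly one $t$, because any two splits separate a common pair. This $t$ is the type of $\mathrm{ccg}(S)$, denoted $G(S)$.

A tree is *binary* if every gate has two inputs. The causes feeding these inputs are the two *sides* of the gate. Every pattern has a binary tree. In a binary tree, $xy|z$ means that $\mathrm{ccg}(\{x,y,z\})$ separates $z$ from $x$ and $y$. Binary trees have the following standard amalgamation property (cf. [6]).

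**Proposition 1** *If two binary trees have the same restriction to their common causes, then some binary tree on the union of their causes restricts to both.*

Proof: If no cause is common, join the trees by a gate. Otherwise, each tree arises from the common restriction by inserting on each link, including the output link, a sequence of gates with attached subtrees. On each link, insert one sequence after the other. □

## 3 Elicitation Vocabularies

We allow the expert to state any property of the topology that remains when only a few named causes are active.

**Def. 1** *A **form** of arity $k\ge2$ is a nonempty set of patterns on $\{1,\dots,k\}$. A **statement** applies a form to $k$ distinct causes, and holds if the pattern restricted to them belongs to the form. A **vocabulary** $\Gamma$ is a finite set of forms. A **report** is a set of causes with statements over $\Gamma$. Its **models** are the patterns on these causes that satisfy every statement.*

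The *pairwise* forms are $G(x,y)=0$ and $G(x,y)=1$. For fixed $\Gamma$, *consistency* asks whether a report has a model. *Identification* takes a report and one of its models, and asks whether that model is the only one.

**Def. 2** *A **ccg assertion** is a condition $G(S)=t$. A form is a **ccg form** if it is equivalent to a conjunction, possibly empty, of ccg assertions on subsets of its causes.*

To test a form, collect the assertions true in all its members and check whether they admit any further pattern. For instance, "at least two pairs among $x,y,z$ reinforce" is the assertion $G(\{x,y,z\})=1$. On the other hand, "at least one pair among $x,y,z$ reinforces" implies no assertion, and is not a ccg form.

Algorithm 1 adapts the top-down procedures of [1, 7] to a given set of ccg assertions.

**Algorithm 1** *BuildTree(X)*

```
1  if |X| = 1, return the single cause;
2  for t = 0, 1,
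3    connect two causes if both lie in a subset of X asserted to have type 1-t;
4    if X is disconnected, let A be a component and
5      return BuildTree(A) and BuildTree(X \ A) joined by a gate of type t;
6  halt with "inconsistent";
```

Theorem 1 shows that it supports both identification and selection from a list.

**Theorem 1** *If all forms of $\Gamma$ are ccg forms, then consistency and identification take polynomial time, and the models of a report can be listed without repetition with polynomial delay.*

Proof: Suppose a tree is returned. Each asserted set is first separated by a gate built in line 5, and by line 3 that gate has the asserted type. Conversely, suppose a model $G$ exists. A $t$-split of $G[X]$ separates no subset of type $1-t$, so no call reaches line 6.

To list models, assign types to the pairs in a fixed order by backtracking. Enter a branch only if BuildTree finds it consistent. This takes $O(n^2)$ runs between outputs. For identification, stop at the second output. □

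## 4 What Can a Vocabulary Express?

In this section and the next, $\Gamma$ contains the pairwise forms and all trees are binary.

**Def. 3** *A set $Q$ of trees on $X$ is **definable** if there is a report on $X$ and some auxiliary causes such that $Q$ consists of the restrictions $W[X]$ of the trees $W$ that satisfy the report. Each such $W$ is a **witness**. The vocabulary is **universal** if every nonempty set of trees on a finite set of causes is definable.*

A conjunction of definable conditions on subsets of $X$ is definable: use disjoint auxiliary causes and amalgamate witnesses by Proposition 1. If $Q$ is definable, so is $Q[A]=\{T[A]:T\in Q\}$.

For distinct $x,y\in S$, let $\mathrm{tie}(S;x,y;t)$ be the condition that $\mathrm{ccg}(S)$ is not a gate of type $t$ separating $x$ from $y$. Proposition 2 shows that pairwise statements express these conditions.

**Proposition 2** *Every tie is definable.*

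Proof: For $S=\{x,y\}$, the tie is $G(x,y)=1-t$.

For $S=\{x,y,z\}$, add a cause $w$ with $G(w,x)=G(w,y)=1-t$ and $G(w,z)=t$. If the leaf gate of a witness has type $t$, it keeps $w,x,y$ together, so $xy|z$. Otherwise it keeps $w$ with $z$, so it is $\mathrm{ccg}(S)$ and has type $1-t$. In both cases the tie holds. Conversely, a tree $T$ satisfying the tie extends to a witness as follows.

- If its leaf gate has type $t$, use $(T[\{x,y\}]\oplus_{1-t}w)\oplus_tz$.
- If $G(z,x)=G(z,y)=1-t$, replace $z$ by $z\oplus_tw$.
- Otherwise $T=(x\oplus_tz)\oplus_{1-t}y$, up to exchanging $x$ and $y$. Replace $x$ by $x\oplus_{1-t}w$.

For $S=\{x,y,z_1,\dots,z_m\}$ with $m\ge2$, put $u_0=x$ and $u_m=y$. Add causes $u_1,\dots,u_{m-1}$ and impose
$$\mathrm{tie}(\{u_{i-1},u_i,z_i\};u_{i-1},u_i;t)\qquad(1\le i\le m),$$
$$\mathrm{tie}(\{u_i,x,y\};u_i,x;1-t)\qquad(1\le i<m).$$

Suppose $g=\mathrm{ccg}(S)$ has type $t$ and separates $x$ from $y$. Let $u_i$ be the first of $u_0,\dots,u_m$ not on the side of $x$. If it is on the side of $y$, the first tie for $i$ fails. If it does not feed $g$, one gate separates it from all causes that do. According to the type of this gate, one of the two ties for $i$ fails.

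Conversely, let the tie on $S$ hold. If $G(x,y)=1-t$, put $j=m$. Otherwise $\mathrm{ccg}(S)$ keeps $x$ and $y$ together, and we choose $j$ with $xy|z_j$. Replace $x$ by any tree on $u_0,\dots,u_{j-1}$, and $y$ by any tree on $u_j,\dots,u_m$. All imposed ties then hold. □

Ties can fix the type of $\mathrm{ccg}(S)$ and keep chosen subsets of $S$ unseparated. Hence a tree is the only tree on its causes that satisfies all its ties. Proposition 3 shows how a single pair can be made to enforce a tie.

**Proposition 3** *Let $\pi$ be a tie on $S$ and let $\alpha\in\{0,1\}$. There is a definable set of trees on $S\cup\{p,q\}$, called an **$\alpha$-probe**, with the following properties.*

1. *In each member, $G(p,q)=\alpha$ implies $\pi$.*
2. *Each tree on $S$ extends to a member with $G(p,q)=1-\alpha$.*
3. *Each tree on $S$ satisfying $\pi$ extends to a member with $G(p,q)=\alpha$.*

Proof: Let $\pi=\mathrm{tie}(S;x,y;t)$, and first let $\alpha=1-t$. Require by ties that the leaf gate on $S\cup\{p,q\}$ keep $p$ with $x$. Require that it keep $q$ with $y$ if its type is $t$, and with $x$ otherwise. This gate is then $\mathrm{ccg}(S)$. If $\pi$ fails, it has type $t$ and separates $p$ from $q$, which gives property 1.

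If a tree satisfies $\pi$, replace $x$ by $x\oplus_0(p\oplus_sq)$, for either $s$. If it does not, replace $x$ by $x\oplus_0p$ and $y$ by $y\oplus_0q$. This gives properties 2 and 3.

For $\alpha=t$, take the above probe on $p$ and an auxiliary cause $q'$, and impose $G(\{p,q,q'\})=1-t$. Then $G(p,q)=t$ implies $G(p,q')=1-t$, and hence $\pi$. For property 2, attach $q$ by a new leaf gate of type $1-t$. For property 3, take $G(p,q')=1-t$ and replace $p$ by $p\oplus_tq$. □

We now show that any dependence between the two sides of a gate gives universality.

**Proposition 4** *Let $Q$ be definable, and let the leaf gates of its members have the same type $t$ and the same sides. If $U\oplus_tV'\in Q$ and $U'\oplus_tV\in Q$, but $U\oplus_tV\notin Q$, then $\Gamma$ is universal.*

Proof: List the ties $\pi_1,\dots,\pi_a$ true in $U$ and the ties $\rho_1,\dots,\rho_b$ true in $V$. Let $Q_{i,j}$ consist of the members satisfying the first $i$ and the first $j$ of them. Then $Q_{a,0}$ and $Q_{0,b}$ are nonempty, while $Q_{a,b}$ is empty. Choose an empty $Q_{i,j}$ with $i+j$ least, so that $i,j\ge1$. In $Q_{i-1,j-1}$, some member satisfies $\pi_i$ and some member satisfies $\rho_j$, but none satisfies both.

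Add to $Q_{i-1,j-1}$ a 1-probe $(p,q)$ for $\pi_i$ and a 1-probe $(r,s)$ for $\rho_j$. Restrict to $\{p,q,r,s\}$ and call the result $\mathrm{Excl}$. No member has $G(p,q)=G(r,s)=1$. Extending each side by its own probe before joining the sides shows that $\mathrm{Excl}$ contains
$$(p\oplus_1q)\oplus_t(r\oplus_0s)\quad\text{and}\quad(p\oplus_0q)\oplus_t(r\oplus_1s).\tag{1}$$

Let $R$ be any nonempty set of trees on $X$. Add a cause $r$ and causes $s_T$ for $T\in R$, and require the ccg of these new causes to have type 1. For each $T\in R$ and each tie true in $T$, add a 0-probe on new causes $p,q$, and impose $\mathrm{Excl}$ on $(p,q,r,s_T)$. In a witness, $G(r,s_T)=1$ for some $T$. All probes of $T$ then have value 0, so the restriction to $X$ is $T$.

Conversely, extend $T\in R$ so that its own probes have value 0 and all others have value 1. Separately, join $r$ and the $s_{T'}$ with $T'\ne T$ by gates of type 0, and attach $s_T$ by a gate of type 1. Join the two trees by a gate of type $t$. Every copy of $\mathrm{Excl}$ holds by (1). □

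Proposition 5 shows that, without universality, a split also places no restriction on either side.

**Proposition 5** *Suppose $\Gamma$ is not universal. If a definable set $Q$ contains a tree $T=T[A]\oplus_tT[B]$, then it contains $U\oplus_tV$ for all $U\in Q[A]$ and $V\in Q[B]$.*

Proof: The members of $Q$ with this leaf gate form a definable set. By Proposition 4, they are all the trees $U\oplus_tV$ with $U\in Q_A$ and $V\in Q_B$, for some sets $Q_A,Q_B$. By symmetry, it suffices to show that $T'[A]\in Q_A$ for every $T'\in Q$.

Impose $Q$ on two disjoint copies $A_1\cup B_1$ and $A_2\cup B_2$. Require $\mathrm{ccg}(A_1\cup A_2)$ to have type 0 and to separate $A_1$ from $A_2$. Require the overall leaf gate to have type $t$ and to leave each of $A_1\cup A_2$, $B_1$ and $B_2$ unseparated. Let $Q'$ be the restriction of the resulting set to $A_1\cup A_2$.

The leaf gate must separate $B_1$ or $B_2$ from $A_1\cup A_2$. So in each member of $Q'$, at least one side carries a tree of $Q_A$.

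Consider $(T'\oplus_0T[A])\oplus_tT[B]$, with $T'$ on the first copy and the other two trees on the second. It meets all requirements, so $T'[A]\oplus_0T[A]\in Q'$. Symmetrically, $T[A]\oplus_0T'[A]\in Q'$. By Proposition 4, $T'[A]\oplus_0T'[A]\in Q'$, and therefore $T'[A]\in Q_A$. □

This leads to the following theorem.

**Theorem 2** *If $\Gamma$ contains the pairwise forms and a form that is not a ccg form, then $\Gamma$ is universal.*

Proof: Suppose $\Gamma$ is not universal. Call a set of trees *closed* if membership depends only on the pattern. We show by induction on $|X|$ that a nonempty closed definable set $Q$ on $X$ contains every tree $T$ that satisfies all ccg assertions valid throughout $Q$. Applied to the forms of $\Gamma$, this shows that all are ccg forms.

The case $|X|=1$ is trivial. Otherwise let $T=T[A]\oplus_tT[B]$. The *blocks* of a tree are the components of the graph formed by its pairs of type $1-t$. Choose $H\in Q$ with the most blocks.

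Let $K$ be a block of $H$ with $|K|\ge2$. We claim that $G(K)=1-t$ is valid in $Q$. If not, some $H'\in Q$ has at least two blocks in $H'[K]$. For $K=X$, this contradicts the choice of $H$. For $K\ne X$, closedness gives $H[K]\oplus_tH[X\setminus K]\in Q$. Proposition 5 then gives $H'[K]\oplus_tH[X\setminus K]\in Q$, which has more blocks than $H$. The claim follows.

Since $T$ satisfies these assertions, $(A,B)$ separates no block of $H$. Hence $H[A]\oplus_tH[B]$ has the pattern of $H$ and lies in $Q$. By Proposition 5, $U\oplus_tV\in Q$ iff $U\in Q[A]$ and $V\in Q[B]$. Consequently $Q[A]$ and $Q[B]$ are closed. Their valid assertions are valid in $Q$, so by induction they contain $T[A]$ and $T[B]$. Thus $T\in Q$. □

## 5 When Is Identification Tractable?

Universality does not by itself settle identification. Auxiliary causes are part of the report, and they can usually be placed in many ways. A report built from definitions may therefore have a second model for trivial reasons. We must remove this freedom around one model, without losing another model that is not known to us. The tool is a greedy procedure.

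**Proposition 6** *Let $\mathcal M$ be a nonempty set of patterns, and let $H$ assign types to a set $\Pi$ of pairs. For each $f\in\Pi$ in turn, impose $G(f)=H(f)$ if some member of $\mathcal M$ satisfies it together with the statements already imposed. Then some member satisfies all imposed statements, and all such members agree on $\Pi$.*

Proof: Each step keeps a member. If the statement for $f$ was not imposed, every remaining member has $G(f)=1-H(f)$. □

Applying the procedure to a definition gives the next proposition.

**Proposition 7** *Let $\Gamma$ be universal, and let $S_0,S_1$ be trees on $X$ in which a pair $p,q$ has types 0 and 1, respectively. Then $\{S_0,S_1\}$ has a definition, called a **switch**, with exactly one model in which $G(p,q)=0$.*

Proof: Take any definition and a witness $W_1$ for $S_1$. Apply Proposition 6 to the models with $G(p,q)=0$, using all pairs and the pattern of $W_1$. Add the imposed statements. □

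For each switch, we fix witnesses for $S_0$ and $S_1$, called its *off* and *on* witnesses. We can now prove the main result.

**Theorem 3** *Let $\Gamma$ be a finite vocabulary containing the pairwise forms. If all its forms are ccg forms, identification takes polynomial time. Otherwise identification is coNP-complete, and consistency is NP-complete.*

Proof: Theorem 1 gives the first part, and membership in coNP and NP is clear. In the second case $\Gamma$ is universal by Theorem 2. Given a 3-CNF formula $\varphi$ on variables $1,\dots,n$, we construct a report and a model that is unique iff $\varphi$ is unsatisfiable. Only sets of trees on at most five causes will be defined, so their definitions and witnesses come from a fixed finite table.

*Step 1: encoding the formula.* Take causes $u,v_0,\dots,v_n$. For each clause, define the condition that $G(u,v_0)=0$ or the assignment $i\mapsto G(u,v_i)$ satisfies the clause. Let $V$ be the set of all causes used, including auxiliary ones.

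Any values $G(u,v_i)$ are realized by starting from $u$ and attaching the $v_i$ through successive leaf gates. So we can compute a witness with $G(u,v_0)=0$. A witness with $G(u,v_0)=1$ exists iff $\varphi$ is satisfiable. This already shows that consistency is NP-hard.

*Step 2: adding a mode.* Add causes $p,q$ and a switch for
$$S_i=(p\oplus_iq)\oplus_0(u\oplus_iv_0)\qquad(i=0,1).$$
Let $D$ be an amalgam of its off witness and the witness computed in Step 1. Let $W$ be its on witness, and let $K$ be the set of causes feeding $\mathrm{ccg}(\{u,v_0\})$ in $W$. Put $M=V\cup K$, and note that $p,q\notin M$. Let $E$ be $W$ with the subtree on $K$ replaced by a placeholder $m$.

*Step 3: attaching $M$ to a template.* Add a copy $v^*$ of each $v\in M$. Obtain $D^*$ from $D$ by replacing each $v\in M$ by $v\oplus_0v^*$. Obtain $E^*$ by joining $E$ to the starred copy of $D[M]$ with a gate of type 0.

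For each ordered pair $(v,w)$ of distinct causes in $M$, add a switch on $\{p,q,v,v^*,w^*\}$. Its $S_0$ is the restriction of $D^*$. Its $S_1$ is the restriction of $E^*$ to $\{p,q,m,v^*,w^*\}$, with $m$ renamed $v$. Each of these switches contains just one cause of $M$. Call the whole report $I$.

Amalgamating $D^*$ with the new off witnesses gives a witness $D^+$ of $I$. Amalgamating $E^*$ with the new on witnesses, each with its $v$ renamed $m$, gives a tree $E^+$ on $m$ and all causes outside $M$. Let $\Pi$ be the set of pairs not contained in $M$. Let $H$ give each its type in $E^+$, where a cause of $M$ is read as $m$.

*Step 4: models with $G(p,q)=1$.* Such a model has $G(u,v_0)=1$, so it exists only if $\varphi$ is satisfiable. Conversely, let $\varphi$ be satisfiable. Amalgamate $W[K]$ with a witness of Step 1 in which $G(u,v_0)=1$, and substitute the resulting tree on $M$ for $m$ in $E^+$. The result satisfies Step 1 and restricts to the on witness of every switch. It gives a model of $I$ that has $G(p,q)=1$ and agrees with $H$ on $\Pi$.

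*Step 5: models with $G(p,q)=0$.* Such a model agrees with $D^+$ on the causes of each switch, by Proposition 7. In any binary tree for it, the switches for $(v,w)$ and $(w,v)$ give $vv^*|w^*$ and $ww^*|v^*$. Hence $v,w$ have the same ccg as $v^*,w^*$, whose type is that of $v,w$ in $D$. So the model also agrees with $D^+$ on $M$.

Conversely, a pattern agreeing with $D^+$ on $M$ and on each switch satisfies $I$, because every statement lies within one of these sets. The models with $G(p,q)=0$ are therefore described by a known set of pairwise statements.

*Step 6: removing the freedom.* By Step 5 and Theorem 1, we can apply Proposition 6 to these models, with $\Pi$ and $H$, in polynomial time. Add the imposed statements to $I$. Exactly one model $G_0$ with $G(p,q)=0$ remains, and BuildTree computes it. The model constructed in Step 4, if there is one, also remains. Thus $G_0$ is the only model iff $\varphi$ is unsatisfiable. □

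The difficulty is not caused by models that are nearly alike.

**Corollary 1** *In the hard case of Theorem 3, let all single-cause probabilities be $1/2$ and fix $\epsilon>0$. It is coNP-hard to distinguish a report whose given model is unique from one with a second model whose CPT differs by more than $1-\epsilon$ in some entry.*

Proof: In Step 2, replace $p\oplus_iq$ by a tree on $j$ new causes, including $p,q$, with all gates of type $i$. When exactly these causes are active, the effect has probability $2^{-j}$ in one mode and $1-2^{-j}$ in the other. Take a constant $j$ with $2^{1-j}<\epsilon$. □

The hard case includes reinforcement between sets, the notion on which the model is built [12, Def. 1].

**Corollary 2** *Identification is coNP-complete for the pairwise forms together with the form "$\{a,b\}$ and $\{c,d\}$ reinforce each other": for all single-cause probabilities, the four causes are at least as effective as either set alone.*

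Proof: The form contains the constant pattern 1. It contains $(a\oplus_1c)\oplus_0(b\oplus_1d)$ and $(a\oplus_1d)\oplus_0(b\oplus_1c)$, whose outputs are at least $p_ap_b$ and $p_cp_d$. Every set of two or more causes has type 0 in one of these two, so no ccg assertion is valid. The form omits the constant pattern 0, and is therefore not a ccg form. □

The pairwise forms cannot simply be dropped from Theorem 3. If the only form is $G(x,y)\ne G(x,z)$, exchanging all gate types turns a model into another, and identification is trivial.

## 6 Vocabularies Without Pairwise Statements

Could a tool check the consistency of richer statements by giving up the pairwise ones? Call $\Gamma$ *trivial* if, for some $t$, all its forms contain the constant pattern $t$. Every report is then satisfied by a single gate. In Propositions 8 and 10, $\Gamma$ is nontrivial.

For patterns on the same causes, write $G\to H$ if $H$ satisfies every statement over $\Gamma$ that $G$ satisfies. This relation is transitive and passes to restrictions. Let $k\ge4$ bound the arities. Then $G\to H$ can be checked on sets of at most $k$ causes.

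Some form omits constant 0, and some form omits constant 1. Joining a member of each gives a pattern $G^\circ$ such that $G^\circ\to H$ holds for no constant $H$.

A *context* $C$ is a pattern with a distinguished cause, and $C\langle G\rangle$ substitutes $G$ for that cause. Write $G\Rightarrow H$ if $C\langle G\rangle\to C\langle H\rangle$ for every context. This relation implies $\to$, is transitive, and is preserved by restriction and substitution. Proposition 8 shows that it cannot change the type of certain pairs.

**Proposition 8** *For each $t$, there is a pattern $B_t$ with a pair $x,y$ of type $t$ such that $B_t\Rightarrow H$ implies $H(x,y)=t$.*

Proof: Consider the smallest patterns that do not reach the constant $1-t$ under $\Rightarrow$. They exist because of $G^\circ$. Both sides of a split of such a pattern do reach that constant, so the split has type $t$. Replacing both sides by the constant gives another such pattern $J_t$. Every $H$ with $J_t\Rightarrow H$ is again such a pattern, so its leaf gate has type $t$.

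Let $l$ exceed the sizes of $J_0$ and $J_1$. Let $L$ have $l$ groups of $l$ causes, with type $t$ within groups and $1-t$ between them. Put $B_t=L\oplus_tL$, with sides $X,Y$, and suppose $B_t\Rightarrow H$.

Any $x\in X$ and $y\in Y$ lie in a copy of $J_t$, so no $(1-t)$-split of $H$ separates them. Hence $H$ has no such split, and has a $t$-split. Any two causes in different groups of $X$ lie in a copy of $J_{1-t}$, so this split keeps $X$ together. The same holds for $Y$. The split is therefore $(X,Y)$. □

We next need a standard Ramsey argument. A nonempty set of words of length $d$ is *$l$-branching* if each proper prefix occurring in it continues with exactly $l$ letters. The *level* of two words is the first position where they differ. The *word pattern* gives each pair the parity of its level as its type.

**Proposition 9**

1. *If the words of an $rl$-branching set have $r$ colors, some $l$-branching subset has one color.*
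2. *For all $d,l,r$ there is $N_0$ such that, if the pairs in an $N_0$-branching set of words of length $d$ have $r$ colors, color depends only on level in some $l$-branching subset.*
3. *Let $d=8j$ and $l\ge2$, and let pairs in an $l$-branching set have two colors that depend only on level. There is a function $\phi$ such that every pattern on at most $j$ causes has a copy in the word pattern whose pairs of type $s$ have color $\phi(s)$.*

Proof: Call the words with a common first letter a *branch*. For part 1, use induction in each branch and keep $l$ branches of equal color.

For part 2, two sufficiently large branches can be shrunk to any prescribed branching $l'$ so that the pairs between them have one color. Shrink the first to branching $rl'$. Apply part 1 to the second, coloring each word by its list of colors to the first. Then apply part 1 to the first. Now keep a large fixed number of branches, treat every two in turn, and use induction within each. Many have the same colors at all inner levels. By Ramsey's theorem, $l$ of those also have one color between them.

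For part 3, among the $4j$ pairs of positions $(2i-1,2i)$, choose $j$ with the same ordered pair of colors. Embed a binary tree for the pattern, realizing the $i$-th gate from the leaf at the position of appropriate parity in the $i$-th chosen pair. □

These tools allow one large shared context to take the place of pairwise statements.

**Proposition 10** *Consistency for $\Gamma$ with the pairwise forms added reduces in polynomial time to consistency for $\Gamma$.*

Proof: We add types modulo 2. A *layered pattern* is
$$L_1\oplus_{c_1}\bigl(L_2\oplus_{c_2}(\cdots(L_j\oplus_{c_j}G))\bigr).$$
Its *core* $G$ may be absent, in which case the last gate is omitted. Put $c(u)=c_i$ for $u$ in layer $L_i$. Every context is layered, with its distinguished cause as core.

*Step 1: the construction.* Let $I$ be the given report. For each pairwise statement $G(x,y)=t$, take a copy of $B_t$ with special pair $x,y$ and otherwise new causes. Let $Z$ be the set of all causes so far, and let $n=|Z|$.

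Put $N=16n^2N_0$, where $N_0$ comes from Proposition 9 with $d=8k+1$, $l=k$ and $r=16$. The context $F$ has layers $(i,c)$, for $1\le i\le N$ and $c\in\{0,1\}$, in lexicographic order. Layer $(i,c)$ has type $c$. Its causes $(i,w,c)$, for $w\in\{1,\dots,N\}^{8k}$, carry the word pattern on $w$.

The new report $I'$ contains the statements of $I$ over $\Gamma$. It also contains all statements over $\Gamma$ true in $F\langle B\rangle$, for each copy $B$ taken above, and in $F\langle z\rangle$, for each $z\in Z$. Its size is polynomial.

A model of $I$ extends by Proposition 1 to a pattern $G$ on $Z$ containing the copies $B$. Then $F\langle G\rangle$ satisfies $I'$. For the converse, let $H$ be a model of $I'$.

*Step 2: a regular part of $H$.* Fix a binary tree for $H$. A cause $u\notin Z$ enters its restriction to $Z$ on one of $2n-1$ links, by one of two gate types. So there are fewer than $4n$ vectors $(H(u,z))_{z\in Z}$.

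Color each word $(i,w)$ by the vectors of its two causes, and apply part 1 of Proposition 9. Color each pair of remaining words, taken in lexicographic order, by the four values of $H$ between their causes. Apply part 2, and then part 3 for each $c$.

We obtain functions $\phi_c,\psi,\chi_z$ such that every sequence of layers with at most $k$ causes has a copy in $F$ on which
$$H(u,u')=\begin{cases}\phi_{c(u)}(F(u,u'))&\text{within a layer},\\ \psi(c(u),c(u'))&\text{if }u\text{ is in an earlier layer},\end{cases}\qquad H(u,z)=\chi_z(c(u)).\tag{2}$$

For any layered pattern $G$ with no core, or with a single core cause $z$, define $\Phi(G)$ by (2), with $G$ in place of $F$. On any $k$ or fewer causes, $G$ and $\Phi(G)$ are copies of corresponding restrictions of $F\langle z\rangle$ and $H$. Since $k\ge4$, it follows that $\Phi(G)$ is a pattern and $G\to\Phi(G)$.

*Step 3: the functions $\phi_c$ and $\psi$.* Taking $G^\circ$ as a single layer shows that $\phi_c$ is not constant. So $\phi_c(s)=s+\delta_c$ for some $\delta_c$.

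If $\psi(0,0)=\psi(1,1)=\psi(c',c)\ne\psi(c,c')$, four singleton layers of types $c,c',c,c'$ are mapped to a four-vertex path, which is impossible. Hence $\psi$ is symmetric, or for some $\delta$ we have
$$\psi(c,c')=c+\delta\ \text{ for all }c,c',\qquad\text{or}\qquad\psi(c,c')=c'+\delta\ \text{ for all }c,c'.\tag{3}$$

We claim that (3) holds with $\delta_0=\delta_1=\delta$. Suppose not. From any starting pattern, let $G$ be reachable under $\to$ with the fewest gates in its minimal tree. Take a path from the leaf gate back to a cause $x$, through gates $g_1,\dots,g_j$. Make each input of $g_i$ off the path a layer with the type of $g_i$. Make $x$ a last layer with the type of $g_j$. In $\Phi(G)$, each layer has as many gates as before.

- If $\psi$ is symmetric, three gates suffice to combine the layers: one for each layer type and one joining these. Minimality gives $j\le3$.
- If (3) holds, $j$ gates suffice: the $g_i$, with $\delta$ added to their types, chained in the same or the reverse order. Let $\delta_c\ne\delta$. The leaf gate of a nonsingleton layer of type $c$ now has type $1+c+\delta_c=c+\delta$. It merges with the gate it enters, contradicting minimality. Since the path was arbitrary, no gate of type $c$ in $G$ has a gate as input.

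In either case, every pattern reaches one whose minimal tree has at most three gates on each path. Apply this to a large word pattern, color its pairs by their new types, and use parts 2 and 3 of Proposition 9. If the resulting $\phi$ is constant, $G^\circ$ reaches a constant pattern. Otherwise the new pattern has a restriction whose minimal tree has four gates on a path. Both are impossible, which proves the claim.

In particular, $G\to G+\delta$ for every $G$, by taking $G$ as a single layer.

*Step 4: the functions $\chi_z$.* Consider the operation that sets all pairs at a chosen cause to one fixed type and leaves the rest unchanged. It cannot always be allowed by $\to$, since repeating it would make $G^\circ$ constant.

Suppose $\psi(c,c')=c+\delta$. Any pattern $G$ is layered with any chosen cause as core $z$. Passing to $\Phi(G)+\delta$ changes only pairs at $z$, by the map $c\mapsto\chi_z(c)+\delta$. As just noted, this map is not constant. It does not exchange 0 and 1, since that would turn $b\oplus_1(a\oplus_0(z\oplus_1d))$ into the path $z,a,b,d$. It is therefore the identity. In this case put $H^*=H[Z]+\delta$.

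Suppose instead that $\psi(c,c')=c'+\delta$. The *switching* of $G$ by a 0/1 function $\eta$ is $G^\eta(a,b)=G(a,b)+\eta(a)+\eta(b)$. If $G$ is layered with no core, then $\Phi(G)+\delta$ is $G^c$, which has the same layers in reverse order. Thus $G\to G^c\to G$.

Any cause $x$ can be made the last layer, with type 0. Then $G^c$ is the unique switching of $G$ in which all pairs at $x$ have type 0, so that switching is a pattern. It is the same for all switchings of $G$. Hence any two patterns related by switching reach each other.

Now let $G$ have core $z$, and switch $\Phi(G)+\delta$ by $c$ on the layers and 0 on $z$. This restores $G$ outside $z$, and gives $(u,z)$ the type $\chi_z(c(u))+\delta+c(u)$. If $\chi_z$ were not constant, this would be the excluded operation. So $\chi_z$ is a constant. Put $\eta(z)=\chi_z+\delta$ and $H^*=(H[Z]+\delta)^\eta$. This is a pattern, since it is a restriction of the switching of $H+\delta$ that makes all pairs at a cause $u$ of (2) equal to 0.

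*Step 5: the model of $I$.* In both cases $H[Z]\to H^*$, so $H^*$ satisfies the statements of $I$ over $\Gamma$.

Let $C$ be a context with at most $k$ causes besides the distinguished one, and take its copy from Step 2. On this copy together with $Z$, the pattern $H+\delta$ equals $C\langle H^*\rangle$ in the first case of Step 4. In the second case it does so after switching by $c$ and $\eta$.

Let $B$ be a copy from Step 1, on causes $Y$. Since $C\langle B\rangle$ is a restriction of $F\langle B\rangle$, it reaches the corresponding restriction of $H$, and hence $C\langle H^*[Y]\rangle$. Statements involve at most $k$ causes, so this holds for all contexts. Thus $B\Rightarrow H^*[Y]$. By Proposition 8, $H^*$ satisfies the pairwise statements of $I$ as well. □

The classification of consistency follows.

**Theorem 4** *Let $\Gamma$ be any finite vocabulary. Consistency takes polynomial time if $\Gamma$ is trivial or all its forms are ccg forms. Otherwise it is NP-complete.*

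Proof: Reports over a trivial vocabulary are always consistent. Theorem 1 covers ccg forms. The remaining case follows from Theorem 3 and Proposition 10. □

## 7 Remarks

We have shown that the closest common gate, used in [12] to read pairwise interactions from a tree, also marks the limit of efficient elicitation. Unless P = NP, a finite extension of the pairwise vocabulary supports efficient identification exactly when it consists of ccg forms. For those vocabularies the two techniques of [12] combine: the expert states what is known, and selects among the topologies that remain.

The hardness results are worst-case statements as the number of causes grows, and do not exclude exhaustive search for small CPTs. We have assumed that each statement names distinct causes. We have not classified identification without pairwise forms.

That a complete pattern identifies a tree was verified in [12] for up to ten causes, and follows for all $n$ from [5]. Consistency of partial pairwise reports is the cograph sandwich problem, solved in [7]. Theorem 1 is a direct extension of that method and of [1]. Our contribution is the converse, in Theorems 2 to 4.

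Classification by vocabulary originates with Schaefer [9], and Juban [8] classified uniqueness of solutions for Boolean constraints. Bodirsky and Pinsker [3] classified consistency when the unknown is an arbitrary graph. The closest earlier work is that of Bodirsky, Jonsson and Pham [2], who classified consistency for binary trees without gate types. Propositions 4 and 5 are typed counterparts of their conditions of being *free* and *separated*. Their proof uses polymorphisms, whereas ours constructs the reports directly. The reductions in [2, 3] preserve the existence of solutions rather than their uniqueness, which is why Theorem 3 needs the template construction.

The use of Ramsey's theorem in Section 6 follows the method of canonical functions in [2, 3]. Switching is due to Seidel [10], and its connection with trees appears in [4].
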